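# Simultaneous Commitments of Admissible Players in Quantitative Graph Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quantitative game, an admissible player who declines a guaranteed payoff commits himself to keeping a better one within reach. We ask how the commitments of different players interact along one outcome. We answer this for turn-based games on finite graphs with limit payoffs (LimInf, LimSup, mean-payoff) or with discounted-sum payoffs. First, we show that two commitments determine the play for as long as both are outstanding. Second, for limit payoffs, we describe the admissible outcomes by a graph with $O(n^3)$ states, where $n$ is the number of vertices, whatever the number of players. Given the antagonistic values, model checking a fixed formula under admissibility then takes polynomial time. Finally, we treat discounted sums with an arbitrary rational discount factor for each player. Although the admissible outcomes need not form an $\omega$-regular set, LTL model checking under admissibility is PSPACE-complete. LTL synthesis against admissible players, for a controller with no payoff of his own, is 2EXPTIME-complete.

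## 1 Introduction

A system whose components pursue their own objectives may be correct only when those components behave rationally. To verify it, one has to describe the outcomes on which all players are rational at once. With quantitative objectives, each player contributes a numerical constraint, and it is the conjunction of these constraints that makes verification hard.

This is well documented for Nash and subgame-perfect equilibria. Brice, Raskin and van den Bogaard [8] show that rational verification is coNP-complete for mean-payoff games. For discounted-sum games they show that it is at least as hard as the target discounted-sum problem [4], whose decidability is to our knowledge still open. The obstacle is easy to describe. Two players with opposite weights each decline a sure payoff, and an indifferent third player then picks a sequence of weights. An equilibrium can enter this last phase only if some sequence has exactly a prescribed discounted sum.

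Admissibility asks only that no player use a weakly dominated strategy. Berwanger [3] developed it for graph games with Boolean objectives, and the associated model-checking and synthesis problems were solved in [7, 6]. Brenguier, Pérez, Raskin and Sankur [5] extended it to quantitative objectives, where a new phenomenon appears. An admissible player may lower his guaranteed payoff, and the amount he gave up then restricts his later choices. They describe the outcomes allowed to each player by a temporal formula. They obtain decidability of model checking by taking the conjunction of these formulas, which has one conjunct per player. Discounted sums are not among the measures they treat. Later work studies chains of dominated strategies [2] and the relation between admissibility and regret in discounted-sum games [9], in both cases for a single protagonist.

Here we ask: *can the commitments of different admissible players constrain the play independently of each other?*

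**Main contributions.** They cannot. First, we restate the characterization of [5] so that each player carries at most one *debt* at a time (Lem. 3). Second, we show that two outstanding debts force the play along a single lasso. Hence all debts except the oldest range, jointly, over an explicit finite set (Thm. 5). This holds for limit payoffs and for discounted sums, and has the following consequences for an unbounded number of players.

- For limit payoffs, at most $5n^3$ configurations of debts occur along admissible outcomes (Cor. 6). Given the antagonistic values, model checking under admissibility is polynomial in the game and exponential only in the formula (Thm. 7).
- For discounted sums with player-dependent rational discount factors, LTL model checking under admissibility is PSPACE-complete (Thm. 11).
- In the same games, LTL synthesis of a controller without payoff against admissible players is 2EXPTIME-complete (Thm. 12).

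**Example.** Player 1 owns the initial vertex $s$ and a vertex $p$. Player 2 owns $d_0$, $d_1$ and a sink $\bot$, and all his weights are zero. Player 1 has discount factor $3/4$ and the following weights, where $b\in\{0,1\}$.

| edge | $s\to\bot$ | $s\to p$ | $p\to d_b$ | $d_b\to p$ | $d_b\to\bot$ | $\bot\to\bot$ |
|---|---|---|---|---|---|---|
| weight | $3/4$ | $0$ | $b$ | $0$ | $-2$ | $0$ |

By moving to $p$, Player 1 gives up a sure $3/4$. This is justified only if he then aims higher, and the outcome $s\,p\,d_{b_0}p\,d_{b_1}\cdots$ is admissible exactly when $\sum_k b_k(9/16)^k>1$. No finite automaton checks this condition (Example 8).

Suppose now that a third player had also declined a sure payoff before the play reached $s$. One might expect a second inequality on the same digits. But at $p$ this player has a favourite among $d_0$ and $d_1$. The first time Player 1 picks the other one, he is excused, since he can say that his gamble was aimed at the branch not taken. So his commitment stays in force along at most one sequence of digits.

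**Structure of the paper.** Sec. 2 fixes notation. Sec. 3 introduces debts, and Sec. 4 describes how the debts of several players combine. Sec. 5 derives the algorithms. Two proofs are deferred to the appendix.

## 2 Preliminaries

A *game* $\mathcal G$ has a finite set of players, a finite graph $(V,E)$ without dead ends, a partition of $V$ into sets $V_i$ owned by the players, and an initial vertex $v_{\rm init}$. Each player $i$ has weights $w_i:E\to\mathbb Q$. We put $n=|V|$ and write $\|\mathcal G\|$ for the size of the game, with numbers in binary.

An *outcome* is an infinite path $\rho=v_0v_1\cdots$, starting at $v_{\rm init}$ unless stated otherwise. Its *step* $k$ is the edge $e_k=(v_k,v_{k+1})$, and $h_k=v_0\cdots v_k$ is a *history*. A *strategy* of player $i$ picks a successor after each history ending in $V_i$.

**Payoffs.** In a *limit game*, each $\mathrm{payoff}_i$ is one of LimInf, LimSup, $\underline{\rm MP}$, $\overline{\rm MP}$. These are the lower and upper limits of the weights $w_i(e_k)$ and of their running averages. In a *discounted game*,
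$$\mathrm{payoff}_i(\rho)=\sum_k\lambda_i^k w_i(e_k)$$
with rational $\lambda_i\in(0,1)$, and we put $\Lambda=\max_i\lceil 1/(1-\lambda_i)\rceil$.

All games below are of one of these two kinds. To treat them together, set $r_i=w_i$ in a discounted game, and $r_i=0$, $\lambda_i=1$ in a limit game. Then prefixing a path with an edge $e$ turns a payoff $y$ into $r_i(e)+\lambda_i y$.

**Dominance.** A strategy $\sigma'$ of player $i$ *weakly dominates* $\sigma$ if it pays him at least as much against every profile of the others, and more against some profile. A strategy is *admissible* if none weakly dominates it. An outcome is *$i$-admissible* if it is compatible with an admissible strategy of player $i$. It is *admissible* if this holds for all $i$, that is, if it is the outcome of a profile of admissible strategies.

**Values.** Let $\mathrm{aVal}_i(h,\sigma)$ and $\mathrm{cVal}_i(h,\sigma)$ be the infimum and the supremum of $\mathrm{payoff}_i$ over the outcomes that extend $h$ and follow $\sigma$ afterwards. Their suprema over $\sigma$ are the *antagonistic value* $\mathrm{aVal}_i(h)$ and the *cooperative value* $\mathrm{cVal}_i(h)$. A strategy is *worst-case optimal* from $h$ if $\mathrm{aVal}_i(h,\sigma)=\mathrm{aVal}_i(h)$. The supremum of $\mathrm{cVal}_i(h,\sigma)$ over these strategies is $\mathrm{acVal}_i(h)$. Each of the three values satisfies
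$$\mathrm{Val}_i(h_k)=\sum_{l<k}\lambda_i^l r_i(e_l)+\lambda_i^k\,\mathrm{Val}_i(v_k).\tag{1}$$

We use the following standard facts (see [18, 5]).

- Worst-case optimal strategies exist, and cooperative values are attained by outcomes.
- The antagonistic and cooperative values of vertices are rationals of polynomial size.
- Cooperative values are computable in polynomial time. Antagonistic values are computable in polynomial space, and in polynomial time for LimInf and LimSup.
- Along an outcome, $\mathrm{cVal}_i(h_k)$ never increases. The value $\mathrm{aVal}_i(h_k)$ cannot increase at a step of player $i$, and cannot decrease at any other step.
- In a discounted game, $\mathrm{aVal}_i(h_k)$ converges to $\mathrm{payoff}_i(\rho)$.

Our starting point is the following characterization. Since we need it with payoffs measured from the initial vertex, we recall its proof in Appendix A.

**Theorem 1** ([5, Sec. 5]). *An outcome $\rho$ is $i$-admissible if, and only if, for every $k$ with $v_k\in V_i$, one of the following holds for $q=\mathrm{aVal}_i(h_k)$:*

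- *(α) $\mathrm{payoff}_i(\rho)>q$;*
- *(β) there are $l\ge k$ with $v_l\notin V_i$ and a successor $u\ne v_{l+1}$ of $v_l$ such that $\mathrm{cVal}_i(h_lu)>q$;*
- *(γ) $\mathrm{acVal}_i(h_k)=\mathrm{payoff}_i(\rho)=q$, and $\mathrm{aVal}_i(h_l)=q$ for all $l\ge k$.*

**Specifications.** We use LTL over propositions that label edges. As in [5], $\mathrm{LTL}_{\rm payoff}$ adds atoms that compare a player's payoff on the current suffix with a rational constant. *Model checking under admissibility* asks whether every admissible outcome satisfies a given formula $\varphi$.

## 3 Debt-based Characterization of Admissible Outcomes

We single out the moves that need a justification, and the events that provide one.

**Definition 2.** Step $k$ is a *bet* of player $i$ if $v_k\in V_i$ and
$$\mathrm{aVal}_i(h_{k+1})<\mathrm{aVal}_i(h_k)\quad\text{or}\quad \mathrm{acVal}_i(h_k)>\mathrm{aVal}_i(h_k).$$
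Its *stake* is $\mathrm{aVal}_i(h_k)$.

The *offer* of step $l$ to player $i$ is the largest of $\mathrm{aVal}_i(h_{l+1})$ and, if $v_l\notin V_i$, the numbers $\mathrm{cVal}_i(h_lu)$ for successors $u\neq v_{l+1}$ of $v_l$. A bet made at step $k$ is *settled* by the first step $l\ge k$ whose offer exceeds its stake. It is *open* at $h_m$ if $k<m$ and no step before $m$ settles it.

If a bet with stake $q$ is open at $h_m$, then $\mathrm{aVal}_i(h_m)\le q$. Thus a step of player $i$ settles none of his bets, and a bet made while another is open has no larger stake. In particular, the step that settles his oldest open bet settles all his open bets. We call the oldest open bet his *debt*.

Call step $l$ *$q$-quiet* for player $i$ if it is not a bet of his, $\mathrm{aVal}_i(h_l)=q$, and its offer to him is at most $q$.

**Lemma 3.** *An outcome $\rho$ is $i$-admissible if, and only if, both of the following hold:*

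- *(C1) every debt of player $i$ that is never settled has stake less than $\mathrm{payoff}_i(\rho)$;*
- *(C2) for every $q$, if all but finitely many steps are $q$-quiet for player $i$, then $\mathrm{payoff}_i(\rho)\ge q$.*

*In a discounted game, $\rho$ is $i$-admissible if, and only if, every debt of player $i$ is settled.*

*Proof.* If a bet is never settled, then neither is some debt with at least the same stake. So (C1) is equivalent to the same statement about all bets.

$(\Rightarrow)$ At a bet, (γ) fails, and (β) would settle the bet. An unsettled bet therefore satisfies (α), which gives (C1).

Suppose that all steps from $k$ on are $q$-quiet. If player $i$ moves at one of them, then (β) fails there, and (α) or (γ) gives $\mathrm{payoff}_i(\rho)\ge q$. Otherwise $\rho$ follows every strategy of player $i$ from $h_k$ on, so again $\mathrm{payoff}_i(\rho)\ge\mathrm{aVal}_i(h_k)=q$.

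$(\Leftarrow)$ Let $v_k\in V_i$ and $q=\mathrm{aVal}_i(h_k)$, and suppose that (α) and (β) fail. The maximum $M=\max_{l\ge k}\mathrm{aVal}_i(h_l)$ exists. Indeed, the sequence takes finitely many values in a limit game, and in a discounted game its limit is at most its first term $q$. Let $m\ge k$ be the first index where $M$ is attained.

All offers from step $m$ on are at most $M$, and $\mathrm{payoff}_i(\rho)\le q\le M$. The antagonistic value drops only at bets. So the first bet of player $i$ at or after step $m$ would have stake $M$ and would never be settled, contradicting (C1). There is thus no such bet, and all steps from $m$ on are $M$-quiet.

By (C2), $\mathrm{payoff}_i(\rho)\ge M$. Hence $\mathrm{payoff}_i(\rho)=q=M$ and $m=k$. As step $k$ is not a bet, $\mathrm{acVal}_i(h_k)=q$. So (γ) holds.

Finally, in a discounted game $\mathrm{aVal}_i(h_l)$ tends to $\mathrm{payoff}_i(\rho)$. Therefore (C2) always holds, and every bet with stake less than $\mathrm{payoff}_i(\rho)$ is settled. ∎

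**Ledgers.** The *amount* at $h_m$ of an open bet of player $i$ with stake $q$ is the number $x$ defined by
$$q=\sum_{l<m}\lambda_i^lr_i(e_l)+\lambda_i^m x .$$
The *ledger* of a history lists the pairs $(i,x)$ such that player $i$ has a debt of amount $x$, oldest debt first. A *configuration* is a vertex together with a ledger.

By (1), whether a step is a bet depends only on its edge. Whether a bet is open, and its amount, depend only on the path from the bet on. Write $\mathrm{off}_i(e)$ for the offer of the edge $e$ when it is the first step of a path. An edge $e=(v,u)$ updates the ledger as follows.

1. If $e$ is a bet of a player $i$ who has no entry, append $(i,\mathrm{aVal}_i(v))$.
2. Delete each entry $(j,x)$ with $x<\mathrm{off}_j(e)$. In each remaining entry $(j,x)$, replace $x$ by $(x-r_j(e))/\lambda_j$.

## 4 Structure of Simultaneous Debts

A ledger has up to one entry per player. A priori there are exponentially many ledgers in a limit game, and each entry can take infinitely many values in a discounted game. We now present our main structural result, which shows that only the first entry has this freedom.

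A history is *solvent* if, at each of its prefixes, every ledger entry $(i,x)$ satisfies $x<\mathrm{cVal}_i(v)$, where $v$ is the current vertex. All prefixes of an admissible outcome are solvent. Indeed, by (C1) the stake of a debt is exceeded by a later offer or by the final payoff, and neither exceeds the current cooperative value.

At a solvent history ending in $v$, every open bet of player $i$, oldest or not, has an amount $x$ with
$$\mathrm{aVal}_i(v)\le x<\mathrm{cVal}_i(v).\tag{2}$$

For each $i$ and $v$, fix a *favourite* successor $u=\mathrm{fav}_i(v)$, that is, one with $r_i(v,u)+\lambda_i\mathrm{cVal}_i(u)=\mathrm{cVal}_i(v)$.

**Lemma 4.** *Suppose that player $i$ has a debt of amount $x<\mathrm{cVal}_i(v)$ at a vertex $v\notin V_i$. Then every edge $(v,u)$ with $u\ne\mathrm{fav}_i(v)$ settles it.*

*Proof.* The favourite successor is among those not taken, so $\mathrm{off}_i(v,u)\ge\mathrm{cVal}_i(v)>x$. ∎

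No vertex belongs to two players, so Lem. 4 applies at every vertex once two players are in debt. For $u\in V_j$ with $j\ne i$, define the *track* $\pi_{i,u}$ as the infinite path from $u$ that obeys the rule
$$v\mapsto\begin{cases}\mathrm{fav}_i(v)&\text{if }v\notin V_i,\\ \mathrm{fav}_j(v)&\text{if }v\in V_i.\end{cases}$$
It is a lasso on at most $n$ vertices. Let $\pi_{i,u}(t)$ be its vertex after $t$ steps. Let $L_{i,u}(t)$ be the ledger produced by these steps from the empty ledger, ignoring the bets of player $i$.

Given an integer $T$, let $J_i$ consist of all configurations with an empty ledger, and of the configurations
$$\big(\pi_{i,u}(t),\,L_{i,u}(t)\big)\qquad\text{for }u\notin V_i,\quad t<T+2n .$$
Thus $|J_i|\le n+n(T+2n)$.

**Theorem 5.** *Take $T=n$ in a limit game, and $T=\Lambda\cdot\mathrm{poly}(\|\mathcal G\|)$, for a suitable fixed polynomial, in a discounted game. Suppose that a solvent history ends in $v$, and that its ledger is an entry of player $i$ followed by a list $L$. Then $(v,L)\in J_i$.*

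*Proof.* Let the history be $h_m$. We may assume that $L$ is not empty. Its first entry is a bet of some player $j\neq i$, made at some step $k$. Put $u=v_k\in V_j$ and $t=m-k$.

*The history ends along a track.* The debt of player $i$ is open at $h_k,\dots,h_m$, and that of player $j$ is open at $h_{k+1},\dots,h_m$. Let $k\le l<m$. If $v_l\notin V_i$, then Lem. 4 gives $v_{l+1}=\mathrm{fav}_i(v_l)$. If $v_l\in V_i$, then $l>k$ and $v_l\notin V_j$, so Lem. 4 gives $v_{l+1}=\mathrm{fav}_j(v_l)$.

Hence $v_k\cdots v_m$ is a prefix of $\pi=\pi_{i,u}$. Every bet of a player other than $i$ that is open at $h_m$ was made at step $k$ or later. Therefore $L=L_{i,u}(t)$. It remains to reduce $t$ below $T+2n$.

*Old bets are permanent.* Consider a bet made on $\pi$ at a vertex $a$, by a player $j'\ne i$. In a limit game its amount is constant, and we call it *permanent* if the infinite track never settles it.

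In a discounted game, let $y(b)$ be the payoff of player $j'$ on the track from the vertex $b$ on, and put $\delta=\mathrm{aVal}_{j'}(a)-y(a)$. If the bet is open $s$ steps later, at a vertex $b$, then its amount is
$$y(b)+\delta\,\lambda_{j'}^{-s}.$$
Here we call the bet *permanent* if $\delta=0$ and the infinite track never settles it. In both kinds of game, permanence depends only on $a$, and the amount of a permanent bet depends only on the current vertex.

We claim that a bet on $v_k\cdots v_m$ that is still open after $T$ steps of this path is permanent. In a discounted game, let $W=\Lambda\max_e|w_{j'}(e)|$, which bounds all payoffs of player $j'$ in absolute value. By (2),
$$|\delta|\le 2W\lambda_{j'}^{T}\le 2W\,2^{-T/\Lambda}.$$
But $\delta$ is a rational of size polynomial in $\|\mathcal G\|$. We choose the polynomial in $T$ so that $T\ge n$ and this inequality forces $\delta=0$.

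In both cases, then, whether a step settles the bet depends only on the edge of that step. The first $n$ steps from $a$ already use every edge that the track uses from $a$ on. None of them settles the bet, so the claim follows.

*Shortening.* Suppose that $t\ge T+2n$. Let $c\le n$ be the length of the cycle of $\pi$, and let $t'\in\{t-c,t\}$, so that $t'\ge T+n$.

Consider a player who has a permanent bet on $\pi$. His first one is made within the first $n$ steps. By the claim, none of his earlier bets is open at time $t'$, so this bet is his debt. For the other players, the claim shows that all open bets were made during the last $T$ steps.

So $L_{i,u}(t')$ begins with the permanent debts, in an order independent of $t'$ and with amounts determined by $\pi(t')$. The rest of the list is determined by the last $T$ edges. These edges lie on the cycle and are the same for $t'=t$ and $t'=t-c$. The two configurations are therefore equal, and we repeat until $t<T+2n$. ∎

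**Corollary 6.** *In a limit game, solvent histories reach at most $5n^3$ configurations.*

*Proof.* The first entry of a non-empty ledger is $(i,\mathrm{aVal}_i(a))$ for some $a\in V_i$, which gives at most $n$ choices. By Thm. 5 there are at most $n+3n^2$ choices for the rest of the configuration. There are $n$ configurations with an empty ledger. ∎

## 5 Applications and Future Works

**Model checking in limit games.** By Cor. 6, one small graph monitors all the players together.

**Theorem 7.** *Given a limit game $\mathcal G$, its antagonistic values, and an $\mathrm{LTL}_{\rm payoff}$ formula $\varphi$, model checking under admissibility takes time $2^{O(|\varphi|)}\cdot\mathrm{poly}(\|\mathcal G\|)$. If all payoffs are LimInf or LimSup, the values need not be given.*

*Proof.* The value $\mathrm{acVal}_i(v)$ is the cooperative value of $v$ in the subgraph of vertices with antagonistic value at least $\mathrm{aVal}_i(v)$ [5, Sec. 6]. So bets and offers are computable in polynomial time. By Cor. 6, so is the graph $D$ of configurations reached by solvent histories.

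A *requirement* is a set $F$ of edges together with a lower bound, strict or not, on one of the four measures of some weight function. A path meets it if it satisfies the bound or takes edges outside $F$ infinitely often. By Lem. 3, the admissible outcomes are the paths of $D$ that meet two requirements for each player $i$ and each antagonistic value $q$ of his:

- if the ledger eventually always contains $(i,q)$, then $\mathrm{payoff}_i>q$;
- if eventually all steps are $q$-quiet for player $i$, then $\mathrm{payoff}_i\ge q$.

A payoff atom has the same truth value at all positions, so we enumerate the truth assignments to these atoms. Each assignment turns $\varphi$ into an LTL formula and adds requirements in which $F$ contains all edges. Here an upper bound on a measure is read as a lower bound on the dual measure of the negated weights.

We take the product of $D$ with a Büchi automaton for the negated formula. Its acceptance condition is one more LimSup requirement. We must decide whether some path of this product meets all the requirements.

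We proceed as for Streett conditions [12]. For the edge set $C$ of a reachable strongly connected component containing a cycle, call a requirement *active* if $C\subseteq F$.

- If the weight of some edge of $C$ violates an active LimInf bound, delete that edge and recurse on the components of the remainder.
- Otherwise, accept if each active LimSup bound is satisfied by the weight of some edge of $C$, and some infinite path in $C$ satisfies all active mean-payoff bounds.

A solution that eventually stays in $C$ must satisfy all active bounds, so no solution is lost. Conversely, suppose that $C$ is accepted. Into a path that satisfies the mean-payoff bounds, insert tours of $C$ of bounded length at an infinite set of positions of density zero. The mean-payoffs do not change, and the edges taken infinitely often are exactly those of $C$. The resulting path meets every requirement.

The mean-payoff test is standard (cf. [17]). Call a non-negative circulation on $C$ of total mass one a *flow*. The bounds can be satisfied if, and only if, some flow satisfies all $\underline{\rm MP}$ bounds and, for each $\overline{\rm MP}$ bound, some flow satisfies it together with all $\underline{\rm MP}$ bounds. These are linear programs.

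For necessity, take limit points of the edge frequencies of a path. For sufficiency, take the flows rational. Each is approximated within $O(1/k)$ by a closed walk of length $\Theta(k)$ from a fixed vertex. Concatenate such walks for $k=1,2,\dots$, using the flows in turn for rapidly growing periods. The limit points of the frequencies then include each flow and lie in their convex hull. ∎

**Remark.** For the measure Sup (the largest weight seen), the problem is coNP-hard already for a fixed formula. This follows from a variant of the reductions in [7]. Take one player for each clause of a CNF formula. An indifferent player picks an assignment, and each chosen literal gives weight 1 to the clauses containing it. Each clause player in turn then either exits, with weight 1 for himself, or passes. All other weights are 0. Passing is admissible exactly when the clause is satisfied. So all players pass on some admissible outcome exactly when the formula is satisfiable.

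**Model checking in discounted games.** Here the first entry of the ledger cannot be tracked by a finite automaton. The argument is the usual one for discounted threshold languages [10].

**Example 8.** In the game of the introduction, $\mathrm{aVal}_1(s)=3/4$ and $\mathrm{aVal}_1(p)=-1/2$. Consider $\rho=s\,p\,d_{b_0}p\,d_{b_1}\cdots$. At each visit to $p$, (α) holds because all remaining weights are non-negative. At $s$, (γ) fails. Moreover (β) implies (α) there, since moving from $d_b$ to $\bot$ pays less than $\rho$. So $\rho$ is admissible if, and only if, $\sum_k b_k(9/16)^k>1$.

After $k$ digits, the remaining sum must exceed $x_k$, where $x_0=1$ and $x_{k+1}=\frac{16}{9}(x_k-b_k)$. Choose $b_k=1$ exactly when $x_k>1$. Then $x_k\in(0,16/9]$, and $x_k$ has denominator $9^k$ in lowest terms. The possible sums fill $[0,16/7]$, so these distinct thresholds give infinitely many residual languages. The set of admissible outcomes is therefore not $\omega$-regular.

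We cut outcomes into finite pieces, in each of which only one number has to be tracked outside a finite set. Fix a player $i$. For an edge $e=(v,u)$, put
$$g_i(e)=w_i(e)+\lambda_i\mathrm{aVal}_i(u)-\mathrm{aVal}_i(v),\qquad o_i(e)=\mathrm{off}_i(e)-\mathrm{aVal}_i(v),$$
$$f_e(z)=\max\big(0,\,(z-g_i(e))/\lambda_i\big).$$
For a finite path $\pi$, let $f_\pi$ apply these non-decreasing maps in order.

The *gap* of player $i$ at a configuration with vertex $v$ is $x-\mathrm{aVal}_i(v)$ if he has an entry $(i,x)$, and $0$ otherwise. The update rule gives two facts about a step $e$ taken with gap $z$.

- (G1) The new gap is at most $f_e(z)$. It equals $f_e(z)$ if player $i$ has a debt that $e$ does not settle.
- (G2) If $z<o_i(e)$, then $e$ does not start in $V_i$, and player $i$ has no entry after $e$. Conversely, if $e$ settles his debt, then $z<o_i(e)$.

A *block* from a configuration with an empty ledger is a single edge. Now let the configuration have vertex $v$, and let its ledger be $(i,x)$ followed by $L$. A *block* from it is a path $\pi e$ from $v$, with $\pi$ possibly empty, such that:

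- (B1) when $(v,L)$ is updated along $\pi$, ignoring the bets of player $i$, all configurations met lie in $J_i$, including the first and the last;
- (B2) $f_\pi(x-\mathrm{aVal}_i(v))<o_i(e)$.

We do not require $e$ to be the first step that settles the debt. This keeps (B2) a one-sided condition.

By (G1) and (G2), player $i$ has no entry at the end of the block. Let $K$ consist of the initial configuration and of all configurations obtained from $\bigcup_iJ_i$ by one update. Then every block ends in $K$, and $K$ has size polynomial in $\|\mathcal G\|$ and $\Lambda$.

**Lemma 9.** *An outcome of a discounted game is admissible if, and only if, it is an infinite concatenation of blocks, each taken from the configuration reached so far.*

*Proof.* Cut an admissible outcome after each step that starts from an empty ledger or settles the first entry. By Lem. 3 there are infinitely many cuts. Each piece that starts from a non-empty ledger satisfies (B1) by Thm. 5, and (B2) by (G1) and (G2).

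Conversely, each block settles the first entry of its starting ledger, if there is one, and new entries are appended at the end. So every debt is eventually settled, and Lem. 3 applies. ∎

The existence of a block reduces to the following problem, which we solve in Appendix B.

**Lemma 10.** *Let a finite graph $H$ with rational edge labels $g$ be given, together with vertices $s,t$ and rationals $z\ge0$, $o$ and $\lambda\in(0,1)$. Let $\lceil1/(1-\lambda)\rceil$ be given in unary, and put $f_e(y)=\max(0,(y-g(e))/\lambda)$. Deciding whether some path $\pi$ from $s$ to $t$ has $f_\pi(z)<o$ is in NC. In particular, it can be done in polynomial time, and also in polylogarithmic space.*

**Theorem 11.** *LTL model checking under admissibility is PSPACE-complete for discounted games, with any number of players and with individual rational discount factors written in binary. Given the antagonistic values, it takes time $2^{O(|\varphi|)}\cdot\mathrm{poly}(\|\mathcal G\|,\Lambda)$.*

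*Proof.* We first identify the bets. We have $\mathrm{acVal}_i(v)>\mathrm{aVal}_i(v)$ exactly when some path from $v$ consists of edges with $g_i=0$ followed by one edge with $g_i>0$. Given such a path, player $i$ can follow it, and play worst-case optimally once it ends or is left. Conversely, take an outcome of a worst-case optimal strategy that pays more than $\mathrm{aVal}_i(v)$. Along it the antagonistic value must change, and its first change is an increase. So the bets are found by graph reachability.

Let $Q$ be the state set of a Büchi automaton for $\neg\varphi$. Build a graph on $K\times Q$. It has an edge from $(\kappa,a)$ to $(\kappa',a')$ if some block from $\kappa$ to $\kappa'$ labels a run from $a$ to $a'$. Mark the edge if the block and the run can be chosen so that an accepting state is visited. By Lem. 9, some admissible outcome violates $\varphi$ if, and only if, a cycle through a marked edge is reachable.

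Suppose that the first entry of $\kappa$ belongs to player $i$. We find the edges leaving $(\kappa,a)$ by applying Lem. 10 to $H=J_i\times Q\times\{0,1\}$, once for each end vertex $t$ and each final edge $e$. The edges of $H$ follow the updates in (B1) and the automaton, and the last component records a visit to an accepting state. This proves the time bound.

For the space bound, consider the string that lists the game, its values, the automaton, and $T$ in unary. It has exponential length, and each of its bits is computable in polynomial space. The rest of the algorithm is in NC on this string:

- the sets $J_i$ and $K$ are obtained by evaluating and comparing discounted sums of $O(T+n)$ terms;
- the edges are given by Lem. 10;
- the final test is graph reachability.

Polylogarithmic space on an exponentially long input is polynomial space.

If all weights are zero, then every outcome is admissible. So the problem contains ordinary LTL model checking, which is PSPACE-hard [16]. ∎

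**Synthesis against admissible players.** Let player 0, the *controller*, have all weights zero, so that all his strategies are admissible. We ask whether he has a strategy that ensures $\varphi$ against all admissible strategies of the others. This is the assume-admissible synthesis problem of [6, 5] for a player whose only concern is $\varphi$.

**Theorem 12.** *For discounted games with individual rational discount factors, a controller with zero weights, and an LTL formula $\varphi$, this problem is 2EXPTIME-complete.*

*Proof.* Let the other players form one coalition, the *environment*, which wins if the outcome is admissible and violates $\varphi$. By Lem. 3 this condition is Borel, so the game is determined [13]. It suffices to decide whether the environment wins.

We define a *block game*, played in rounds on $K$.

- If the ledger is empty, the side that owns the current vertex picks an edge.
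- If the first entry belongs to player $i$, the environment proposes a block whose steps from $V_0$ all follow $\mathrm{fav}_i$, and loses if there is none. The controller either accepts the block, or interrupts it at one of these steps by taking another edge.

The environment wins an infinite play if the resulting outcome violates $\varphi$. Note that $i\ne0$ above, since the controller never bets.

Consider an interruption at a vertex $v$. If player $i$ has a debt there, the proposed block would have settled it later, so its amount is less than $\mathrm{cVal}_i(v)$. By Lem. 4 the interruption settles it. So player $i$ has no entry afterwards, and by (B1) the new configuration lies in $K$.

Thus every round settles the first entry, if any, and every infinite play yields an admissible outcome. A winning strategy of the environment in the block game therefore gives one in the original game.

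Conversely, let $\tau$ be winning in the original game. Suppose that the current history is compatible with $\tau$ and that its first entry belongs to player $i$. Continue it by playing $\tau$ against the controller who always follows $\mathrm{fav}_i$. This outcome is admissible. As in Lem. 9, its segment up to the settlement of that entry is a block, and the environment proposes it. Whether it is accepted or interrupted, the history stays compatible with $\tau$. With an empty ledger, the environment simply follows $\tau$. It thereby wins the block game.

Take a deterministic parity automaton for $\neg\varphi$, with a doubly exponential state set $Q$ and an exponential number $d$ of priorities [15]. The *result* of a round consists of the new configuration, the new automaton state, and the least priority seen during the round. Identifying proposals with the same set of possible results makes the block game a finite parity game.

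Given a set $X$ of results, we can test whether the environment has a proposal all of whose results lie in $X$. Form the product of $J_i$, $Q$ and the least priority seen so far. At vertices of $V_0$, keep only the favourite edge. Delete the states from which an interruption gives a result outside $X$. Then apply Lem. 10 to each remaining end state and each permitted final edge whose result lies in $X$.

This evaluates the one-round predecessor operator in time polynomial in $\|\mathcal G\|$, $\Lambda$, $|Q|$ and $d$. The winning region is the $d$-fold nested fixed point of this operator [11]. Computing it takes $(|K||Q|)^{O(d)}$ evaluations, which is doubly exponential.

With all weights zero, the problem is that of solving LTL games on graphs, which is 2EXPTIME-hard [1]. ∎

**Towards an admissible controller.** Thm. 12 does not cover a controller who has a discounted payoff and must himself be admissible. Thm. 5 concerns a single outcome, on which a debt is settled by pointing to a branch not taken. An admissible strategy must also justify the debt on that branch, and it must satisfy $\varphi$ there. Two discounted sums may then matter at once, and we leave decidability open. We also do not allow payoff atoms in discounted games, since two such atoms already express the target discounted-sum problem.

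## A Proof of Thm. 1

We follow [5]. By [5, Thm. 11], when worst-case optimal strategies exist, a strategy $\sigma$ of player $i$ is admissible if, and only if, every history $h$ that is compatible with $\sigma$ and ends in $V_i$ satisfies
$$\mathrm{cVal}_i(h,\sigma)>\mathrm{aVal}_i(h)\quad\text{or}\quad \mathrm{aVal}_i(h,\sigma)=\mathrm{cVal}_i(h,\sigma)=\mathrm{aVal}_i(h)=\mathrm{acVal}_i(h).\tag{3}$$

$(\Rightarrow)$ Let $\sigma$ be admissible and compatible with $\rho$, and apply (3) to $h_k$. In the first case, some outcome of $\sigma$ extending $h_k$ pays more than $q$. It is either $\rho$, giving (α), or it leaves $\rho$ at a vertex outside $V_i$, giving (β).

In the second case, all outcomes of $\sigma$ from $h_k$ pay $q$, so $\mathrm{aVal}_i(h_l)\ge q$ for $l\ge k$. If this were strict for some $l$, switching at $h_l$ to a worst-case optimal strategy would give $\mathrm{acVal}_i(h_k)>q$. So (γ) holds.

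$(\Leftarrow)$ Let $\sigma$ follow $\rho$. Once another player leaves $\rho$, let $\sigma$ follow an outcome that attains the current cooperative value, choosing a new one after each further deviation. As soon as a history off $\rho$ has $\mathrm{aVal}_i=\mathrm{cVal}_i$, let $\sigma$ switch for good to a worst-case optimal strategy.

At each compatible history $h$ off $\rho$, we have $\mathrm{cVal}_i(h,\sigma)=\mathrm{cVal}_i(h)$. If this equals $\mathrm{aVal}_i(h)$, then all outcomes of $\sigma$ from $h$ pay that value. So (3) holds off $\rho$.

At $h_k$ with $v_k\in V_i$, each of (α) and (β) gives $\mathrm{cVal}_i(h_k,\sigma)>q$. If both fail, then (γ) holds, and every later deviation $h_lu$ by another player satisfies $q\le\mathrm{aVal}_i(h_lu)\le\mathrm{cVal}_i(h_lu)\le q$. All outcomes of $\sigma$ from $h_k$ then pay $q=\mathrm{acVal}_i(h_k)$, and (3) holds again. ∎

## B Proof of Lem. 10

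Let $N$ be the input size. We may assume $o>0$, since otherwise the answer is no. We first bound the length of a witness. We then use repeated doubling, as Papadimitriou and Tsitsiklis [14] do for ordinary discounted paths. To handle the truncation at zero, we split a path at its largest partial sum, a familiar device for energy-constrained paths.

**Short witnesses.** For a path $\pi=e_1\cdots e_m$, put $G_p=\sum_{k=1}^{p}\lambda^{k-1}g(e_k)$ for $0\le p\le m$. Induction on $m$ gives, for $z\ge0$,
$$\lambda^mf_\pi(z)=\max(z,G_0,\dots,G_m)-G_m.\tag{4}$$
Put $\theta(\pi)=G_m+\lambda^mo$. Call a path ending in $t$ *good* if $\theta$ is positive on all its suffixes. By (4), such a path has $f_\pi(z)<o$ if, and only if, it is good and $\theta(\pi)>z$.

Let $\theta_m(v)$ be the largest value of $\theta$ on good paths from $v$ with at most $m$ edges. Let $D_m$ be the set of vertices where it is defined. Both are non-decreasing in $m$. The number $\theta_{m+1}(v)$ is the largest positive one among the following candidates: $g(v,u)+\lambda\theta_m(u)$ for each edge $(v,u)$ with $u\in D_m$, and $o$ if $v=t$.

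While $D_m$ stays equal to a set $D$, this recurrence iterates a fixed monotone $\lambda$-contraction of $\mathbb R^D$, which takes the maximum of the candidates. The iterates increase towards its fixed point $\theta^D$. This fixed point solves a non-singular linear system, so its entries have polynomial size.

Hence there is $\varepsilon=2^{-\mathrm{poly}(N)}$, independent of $D$, such that each of the numbers $\theta^D(u)-z$ and $g(v,u)+\lambda\theta^D(u)$, for $u\in D$, is either non-positive or greater than $\varepsilon$. Since $1/(1-\lambda)\le N$, some number $R=\mathrm{poly}(N)$ of iterations brings $\theta_m$ within $\varepsilon$ of $\theta^D$.

Put $M=|H|(R+1)$, where $|H|$ is the number of vertices. The set $D_m$ grows fewer than $|H|$ times. So there is an $m$ with $m+R+1\le M$ and $D_m=D_{m+R+1}=D$.

For an edge $(v,u)$ with $v\notin D$ and $u\in D$, we have $g(v,u)+\lambda\theta_{m+R}(u)\le0$. By the choice of $\varepsilon$, also $g(v,u)+\lambda\theta^D(u)\le0$. Thus $D$ never grows again, and all later iterates are at most $\theta^D$. If a witness exists, then $\theta^D(s)>z+\varepsilon$, and so $\theta_{m+R}(s)>z$. There is therefore a witness with at most $M$ edges.

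**Doubling.** For vertices $a,b$ and $y\ge0$, let $F_m^{a,b}(y)$ be the minimum of $f_\pi(y)$ over paths from $a$ to $b$ with exactly $m$ edges. Put
$$B_m(a,b)=F^{a,b}_m(0),\qquad \Gamma_m(a,b)=\max\{y\ge0\mid F_m^{a,b}(y)=0\}.$$
Undefined terms are omitted from all minima and maxima below. We claim that
$$F_m^{a,b}(y)=\min_{0\le p\le m,\ u}\Big(B_{m-p}(u,b)+\lambda^{-m}\max\big(0,\,y-\Gamma_p(a,u)\big)\Big).\tag{5}$$

For "$\le$", concatenate paths that attain $\Gamma_p(a,u)$ and $B_{m-p}(u,b)$. The resulting map sends the first number to the second, and it is non-decreasing and $\lambda^{-m}$-Lipschitz.

For "$\ge$", take any path $\pi$ from $a$ to $b$ with $m$ edges. Choose $p$ that maximizes $G_p$, and let $u$ be the vertex reached after $p$ edges. By (4), the first $p$ edges send the whole interval $[0,G_p]$ to $0$. Hence $G_p\le\Gamma_p(a,u)$ and $f_\pi(0)\ge B_{m-p}(u,b)$. Also by (4), $f_\pi(y)=f_\pi(0)+\lambda^{-m}\max(0,y-G_p)$. This proves (5).

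By monotonicity, $F_{m+m'}^{a,b}=\min_uF_{m'}^{u,b}\circ F_m^{a,u}$. Together with (5), this yields
$$B_{m+m'}(a,b)=\min_uF_{m'}^{u,b}\big(B_m(a,u)\big),$$
$$\Gamma_{m+m'}(a,b)=\max_{0\le p\le m,\ u,\ u'}\Big(\Gamma_p(a,u')+\lambda^m\big[\Gamma_{m'}(u,b)-B_{m-p}(u',u)\big]\Big),$$
where the last maximum is over the terms whose square bracket is non-negative.

The tables $B$ and $\Gamma$ for lengths 0 and 1 are immediate. From the tables for all lengths up to $m$, these formulas give those for all lengths up to $2m$ in one parallel round of arithmetic, minima and maxima. So $O(\log M)$ rounds reach length $M$.

By (4), every entry has the form $G_m$ or $\lambda^{-m}(G_p-G_m)$ for some path of length $m\le M$. All entries therefore have polynomial size over a common denominator known in advance, and each round is in NC. Finally, we use (5) to test whether $F_m^{s,t}(z)<o$ for some $m\le M$. ∎
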